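# TrustMix Revisited: A Short Regret Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that receives one score for a whole sequence of decisions must infer the rewards with which it plans. TrustMix does so by pooling a ridge estimate with possibly biased surrogates, and its tabular version has a square-root regret guarantee. We give a shorter proof of that guarantee for the same algorithm, assumptions and bonus coefficients. We keep the entire regret decomposition inside the estimated MDP and bound the bonuses expected there with one likelihood ratio, which the multinomial theorem controls on every sample path. This removes the entrywise Bernstein bounds and the regret recursion of the earlier proof. The resulting bound is explicit, and its lower-order factor is $H^2S^2A$ in place of $H^3S^2A$.

## 1 Introduction

A monthly sales figure or a final exam grade reflects many decisions at once. Efroni et al. (2021) showed that least squares on visit counts allows low-regret reinforcement learning from such totals. Later work treats binary episode labels (Chatterji et al., 2021), labels on segments (Du et al., 2025), and segments under linear function approximation (Liu et al., 2026). TrustMix (Anonymous, 2026) adds surrogate reward models and weights them separately at each state–action pair. Its main theorem states that regret remains of order $\sqrt N$ over $N$ steps, however biased the surrogates are. The proof in that paper is the only one we know.

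One source of its length is that the planner evaluates bonuses under estimated transitions, while counts grow under the true ones. The proof connects the two in the style of Azar et al. (2017). It bounds each transition probability by Bernstein's inequality, unrolls a recursion with a factor $1+1/H$ per stage, and controls a second family of correction terms.

We use sequential prediction instead. Forecasts based on past frequencies give the data nearly as much probability as any fixed model does, a familiar theme of prequential coding (Dawid, 1984; Cesa-Bianchi & Lugosi, 2006). Likelihood arguments also have a history in model-based RL (Ross & Bagnell, 2012; Wang et al., 2024). The closest to ours is that of Foster & Rakhlin (2023), who bound the log-loss regret of a tabular transition estimator and convert it to Hellinger error. Here we apply the likelihood ratio directly to the bonuses, for a planner that uses raw frequencies frozen within each block.

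We make two changes to the proof. First, this change of measure and one telescoping identity replace the optimism induction and the regret recursion. Second, we obtain the inequality behind reward identifiability from a Doob martingale, with no auxiliary randomization. That step adapts to finite, nonstationary trajectories an argument that Brown et al. (2026, Theorem 2.5) use for asymptotic variances. The remaining reward estimates follow the ideas of Anonymous (2026), and we prove them in full in condensed form.

## 2 Problem Setup

The MDP has $S$ states, $A$ actions and $d=SA$ pairs $j=(s,a)$. Its kernel is $P$, its initial distribution is $\mu_0$, and its reward satisfies $\|r^\star\|_\infty\le r_{\max}$. Write $J_h(\pi;r,P')$ for the expected $h$-step return of $\pi$ from $\mu_0$ under reward $r$ and kernel $P'$.

Every trajectory $g$ has at most $H$ steps and is partitioned into at most $L_{\rm seg}$ segments of consecutive steps. The rows of $X_g$ are the visit-count vectors of these segments. All transitions are observed. When the trajectory ends, the learner receives
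$$y_g=X_gr^\star+\varepsilon_g .$$

An initial dataset of at most $N_0$ steps is gathered by arbitrary history-dependent policies. It is followed by $K$ trajectories called blocks, each started from $\mu_0$. Before block $k$, the learner fixes its length $1\le H_k\le H$, its segment boundaries, and a policy $\pi_k$ in the class $\Pi_{\rm stat}$ of deterministic stationary policies. The $\sigma$-field $\mathcal F_{k-1}$ contains these choices and all earlier data.

Put $t_k=\sum_{i\le k}H_i$ and $N=t_K$. Let $\bar N\ge N$ be a known deterministic budget and set $\bar T=N_0+\bar N$. With $J_k(\pi)=J_{H_k}(\pi;r^\star,P)$, the regret is
$$\mathrm{Reg}_{\rm stat}(K)=\sum_{k=1}^K\Big[\max_{\pi\in\Pi_{\rm stat}}J_k(\pi)-J_k(\pi_k)\Big].$$

## 3 Method

This section restates the procedure analyzed by Anonymous (2026). Each quantity is computed from the stacked data $X,y$ available before block $k$, and we often omit $k$.

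### 3.1 Reward Models

The models are numbered $0,\dots,M$. A fitted model has a fixed feature matrix $\Phi_m$ with $d$ rows and a ridge penalty $\lambda_m>0$. At a given pair $j$, its prediction is $\widehat r_m=(Xv_m)^\top y$, where
$$v_m=\Phi_m\theta_m,\qquad \theta_m=(\Phi_m^\top X^\top X\Phi_m+\lambda_mI)^{-1}\Phi_m^\top e_j. \tag{1}$$
Model $0$ is the reference, with $\Phi_0=I$ and $\lambda_0=\lambda$. Its reward table is $\widetilde r=G^{-1}X^\top y$, where $G=\lambda I+X^\top X$. Every other model is either fitted as in (1) or an arbitrary fixed table.

### 3.2 Local Weighting and Planning

**Covariance and bias proxies.** For a fitted model, list the numbers $(X_gv_m)^\top(y_g-X_g\widetilde r)$ over past trajectories $g$ and subtract their mean. Call the resulting vector $z_m$. For a fixed table, or with no data, set $z_m=0$. The clustered sandwich covariance is then $\widehat\Sigma_{mm'}=z_m^\top z_{m'}$. For a fixed $\beta_B\in[-1,1]$, the bias proxies are
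$$\widehat b_0=\lambda r_{\max}\|v_0\|_1,\qquad 
\widehat b_m=\Big[\sqrt{\big[(\widehat r_m-\widehat r_0)^2-\|z_m-z_0\|_2^2\big]_+}+\beta_B\widehat b_0\Big]_+\quad(m\ge1). \tag{2}$$

**Weights.** Let $\widehat w$ minimize
$$\Big\|\sum_mw_mz_m\Big\|_2^2+\Big(\sum_mw_m\widehat b_m\Big)^2 \tag{3}$$
over probability vectors $w$. Let $b_r(j)$ be the square root of the minimum, and put $\widehat r_{\rm mix}(j)=\sum_m\widehat w_m\widehat r_m$.

**Planning.** Let $N_k(j)$ count all visits to $j$ before block $k$, and put $u_k(j)=(N_k(j)+1)^{-1/2}$. Let $\widehat P_k$ be the empirical kernel, with an arbitrary distribution at unvisited pairs. The planner's objective is
$$\widehat J_k(\pi)=J_{H_k}(\pi;r_{{\rm plan},k},\widehat P_k),\qquad r_{{\rm plan},k}=\widehat r_{{\rm mix},k}+\beta_rb_{r,k}+\beta_Pu_k .$$

## 4 Theoretical Analysis

The assumptions and constants below are those of Anonymous (2026, Theorem 1). Appendix A contains the complete proof.

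**Assumption 1 (Noise).** *Given the past and trajectory $g$ with its segmentation, but not its labels, the conditional mean of $\exp(v^\top\varepsilon_g)$ is at most $\exp(\sigma^2\|v\|_2^2/2)$ for all $v$.*

**Assumption 2 (Holding).** *There is $p\in(0,1)$ such that every selectable pair has $P(s\mid s,a)\ge p$.*

**Assumption 3 (Planning).** *For some $c_{\rm opt}\ge0$ and all $k$, $\ \widehat J_k(\pi_k)\ge\max_{\pi\in\Pi_{\rm stat}}\widehat J_k(\pi)-c_{\rm opt}H_k/\sqrt{t_k}$.*

For $\delta\in(0,1)$, define
$$
\begin{aligned}
b_D&=5H^2\log\tfrac{6d}{\delta}+\tfrac p2N_0,&\eta&=\frac{p\lambda}{2(\lambda+b_D)},\\
Q&=\max_{m\text{ fitted}}\max\{1,\lambda\|\Phi_m\|_{\rm op}^2/\lambda_m\},&\kappa&=\sqrt{\max\{1,\lambda^{-1}\}/\eta},\\
\alpha_N&=\sigma\sqrt{d\log\big(1+\tfrac{H\bar T}{\lambda d}\big)+2\log\tfrac6\delta}+r_{\max}\sqrt{\lambda d},\quad&R_N&=\alpha_N+\sigma\sqrt{2L_{\rm seg}\log\tfrac{12\bar T}\delta},\\
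\ell_N&=\log\tfrac{12S^2A(\bar T+1)}\delta,&c_{P,N}&=4\sqrt{S\ell_N},
\end{aligned}
$$
and $C_N=R_N\kappa\sqrt Q$.

**Theorem 1 (Regret of TrustMix).** *Suppose Assumptions 1–3 hold. Take $\beta_r=1$, any $\beta_B\in[-1,1]$, and any $\beta_P\ge4C_N+Hr_{\max}c_{P,N}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_{\rm stat}(K)\le24\beta_P\Big(\sqrt{SAN}+2H^2S^2A\,\ell_N\Big)+2c_{\rm opt}\sqrt N. \tag{4}$$

**Interpretation.** When $\beta_P$ is a constant multiple of its smallest allowed value, (4) is
$$\widetilde O\Big((C_N+Hr_{\max}\sqrt S)\big[\sqrt{SAN}+H^2S^2A\big]\Big)+2c_{\rm opt}\sqrt N .$$
This implies the original statement, which has $H^3$ in place of $H^2$.

The proof tracks the bonus that a policy collects *in the estimated MDP*,
$$U_k(\pi)=J_{H_k}(\pi;u_k,\widehat P_k).$$
Reward and transition errors are both bounded by multiples of $u_k$, which gives $0\le\widehat J_k-J_k\le3\beta_PU_k$. It remains to sum $U_k(\pi_k)$. Had block $k$ been generated by $\widehat P_k$, this would be the conditional mean of the realized bonus, whose total is $O(\sqrt{dN}+Hd)$ on every path. Lemma 1 shows that treating the data in this way costs only a constant factor and an additive $O(H^2S^2A\ell_N)$.

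## 5 Limitations

The theorem keeps its original scope: tabular models, additive labels, positive holding probabilities, an assumed planning accuracy, and a stationary comparator. It concerns the collection policies only. We do not improve the order of the leading term, and the design bound still uses a matrix exponential.

## 6 Conclusion

The TrustMix guarantee does not require a stage-by-stage comparison of optimistic and true values. It is enough to sum the bonuses in the planner's own model, and a likelihood ratio does this directly. That step uses nothing about the reward estimator, so it also applies to other learners that plan with empirical transitions and the same count bonus.

## AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been refereed or formally verified.

## A Proofs for Theoretical Analysis

### A.1 Tools and lemmas

Beyond elementary facts, we use three classical inequalities.

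- **Ville.** A nonnegative supermartingale with deterministic initial value $Z_0$ satisfies $\Pr(\sup_nZ_n\ge x)\le Z_0/x$ for $x>0$.
- **Hoeffding.** The average of $n$ i.i.d. variables in $[-1,1]$ exceeds its mean by $x>0$ with probability at most $e^{-nx^2/2}$.
- **Golden–Thompson.** Real symmetric matrices satisfy $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$.

Write $\|v\|_G^2=v^\top Gv$.

**Lemma 1 (Bonuses in the estimated MDP).** *With probability at least $1-\delta/6$,*
$$\sum_{k=1}^KU_k(\pi_k)\le8\sqrt{dN}+16H^2Sd\,\ell_N .$$

**Lemma 2 (Identifiability).** *Under Assumption 2, with probability at least $1-\delta/6$, all $k$, $j$ and $v\in\mathbb R^d$ satisfy $|v(j)|\le\kappa\,u_k(j)\|v\|_{G_k}$.*

**Lemma 3 (Mixed reward).** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, at every block and pair,*
$$b_{r,k}\le\sqrt2\,C_Nu_k,\qquad|\widehat r_{{\rm mix},k}-r^\star|\le b_{r,k}+4C_Nu_k .$$

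### A.2 Change of measure: proof of Lemma 1

Put $\rho=1/(2\bar T)$. During each trajectory, including the initial ones, let $\widehat P$ be the empirical kernel of the earlier trajectories, arbitrary at unvisited pairs and equal to $\widehat P_k$ in block $k$. For the analysis only, define
$$\bar P(s'\mid j)=(1-\rho)\widehat P(s'\mid j)+\frac\rho S,\qquad\Lambda=\prod\frac{\bar P(s'\mid j)}{P(s'\mid j)},$$
where the product runs over all observed transitions $(j,s')$.

**The likelihood ratio is never very small.** Suppose a transition is the $i$th visit to $j$ and the $l$th occurrence of $(j,s')$. If $j$ ends with $n$ visits and successor counts $n_{s'}$, the multinomial theorem gives
$$\prod_{\text{visits to }j}\frac il\,P(s'\mid j)=\frac{n!}{\prod_{s'}n_{s'}!}\prod_{s'}P(s'\mid j)^{n_{s'}}\le1 .$$
Hence $\Lambda\ge\prod\frac il\bar P(s'\mid j)$.

A factor with $l\le H$ is at least $\rho/S$. If $l>H$, at least $l-H$ occurrences lie in earlier trajectories. Then $\widehat P(s'\mid j)\ge(l-H)/i$, and the factor is at least $(1-\rho)(l-H)/l$. There are $Sd$ possible transitions, and $\prod_{l=H+1}^{n'}\frac{l-H}l=\binom{n'}H^{-1}\ge\bar T^{-H}$ for $H\le n'\le\bar T$. Therefore
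$$\Lambda\ge(1-\rho)^{\bar T}\Big(\frac{\rho}{S\bar T}\Big)^{HSd}\ge\tfrac12(2S\bar T^2)^{-HSd}. \tag{5}$$

**Realized bonuses are small.** Let $W_k\in[0,H]$ be the sum of $u_k$ along block $k$. At the $i$th visit to $j$ after initialization, $N_k(j)\ge i-H$. So the first $H$ visits cost at most $1$ each, and visit $H+i$ costs at most $i^{-1/2}$. Summing and using Cauchy–Schwarz over pairs gives
$$\sum_kW_k\le Hd+2\sqrt{dN}. \tag{6}$$

**One exponential moment connects the two.** Let $\Lambda_k$ be the part of $\Lambda$ from block $k$. Let $\bar{\mathbb E}_k$ denote expectation when that block is run under $\bar P$. Since $\bar P\ge(1-\rho)\widehat P_k$ and $(1-\rho)^{H_k}\ge\frac12$, we have $\bar{\mathbb E}_kW_k\ge U_k(\pi_k)/2$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\big[\Lambda_ke^{-W_k/H}\mid\mathcal F_{k-1}\big]\le\bar{\mathbb E}_ke^{-W_k/H}\le1-\frac{U_k(\pi_k)}{4H}\le e^{-U_k(\pi_k)/(4H)} .$$
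The first step is an inequality because paths of $P$-probability zero are omitted. Each factor of $\Lambda$ from initialization also has conditional mean at most one. By the tower property,
$$\mathbb E\Big[\Lambda\exp\Big(\frac1{4H}\sum_k\big(U_k(\pi_k)-4W_k\big)\Big)\Big]\le1 .$$
Markov's inequality, (5) and (6) now give, with probability at least $1-\delta/6$,
$$
\begin{aligned}
\sum_kU_k(\pi_k)&\le4\sum_kW_k+4H\log\frac6{\delta\Lambda}\\
&\le8\sqrt{dN}+4Hd+4H\log\frac{12}\delta+4H^2Sd\log(2S\bar T^2).
\end{aligned}
$$
The lemma follows from $1\le\log(12/\delta)\le\ell_N$ and $\log(2S\bar T^2)\le2\ell_N$. $\square$

### A.3 Holding and the design: proof of Lemma 2

**One segment.** Let $s_1,\dots,s_h$ be a Markov chain with any initial law and a kernel $\mathsf T$ whose diagonal entries are at least $p$. For a real function $f$, put $f_t=f(s_t)$ and $F=\sum_tf_t$. We claim that
$$\mathbb EF^2\ge p\sum_t\mathbb Ef_t^2. \tag{7}$$

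With $\Psi_n=\sum_{i=0}^{n-1}\mathsf T^if$, the Doob martingale of $F$ has increments
$$\Delta_t=f_t+\Psi_{h-t}(s_{t+1})-\Psi_{h-t+1}(s_t),\qquad1\le t<h .$$
When $s_{t+1}=s_t$, the increment equals $f_t-\bar f_t$, where $\bar f_t=\mathsf T^{h-t}f(s_t)=\mathbb E[f_h\mid s_t]$.

If a centered variable $\Delta$ equals $a$ with probability $p'\ge p$, then
$$(ap')^2=\operatorname{Cov}(\Delta,\mathbf 1\{\Delta=a\})^2\le p'(1-p')\,\mathbb E\Delta^2,$$
so $pa^2\le(1-p)\mathbb E\Delta^2$. Apply this to each $\Delta_t$ given $s_1,\dots,s_t$. The increments are orthogonal, $\bar f_h=f_h$, and $\mathbb E[f_t\bar f_t]=\mathbb E[f_tf_h]$. Thus
$$\frac{1-p}p\,\mathbb EF^2\ge\sum_{t=1}^h\mathbb E(f_t-\bar f_t)^2\ge\sum_t\mathbb Ef_t^2-2\mathbb E[Ff_h]+\mathbb Ef_h^2\ge\sum_t\mathbb Ef_t^2-\mathbb EF^2,$$
which rearranges to (7).

**All segments.** As in Anonymous (2026), we use the trace-exponential method (Ahlswede & Winter, 2002; Tropp, 2011). Let $x_i$ be the count vector of the $i$th segment after initialization, with $x_i=0$ after the last. Let $\mathbb E_i$ condition on everything before that segment, including its policy and length. The matrices
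$$D_i=p\operatorname{diag}(x_i)/H^2,\qquad\Gamma_i=x_ix_i^\top/H^2$$
lie between $0$ and $I$. Applying (7) to $f(s)=v(s,\pi_k(s))$ for every $v$ gives $\mathbb E_iD_i\preceq\mathbb E_i\Gamma_i$.

Put $Y_i=(D_i-2\Gamma_i)/9$. Then $81Y_i^2=3D_i^2+6\Gamma_i^2-2(D_i+\Gamma_i)^2\preceq3D_i+6\Gamma_i$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E_ie^{Y_i}\preceq I+\tfrac4{27}\,\mathbb E_i(D_i-\Gamma_i)\preceq I .$$
By Golden–Thompson, $\operatorname{tr}\exp(\sum_{i\le n}Y_i)$ is a supermartingale starting at $d$. By Ville, with probability at least $1-\delta/6$, every $n$ has $\sum_{i\le n}Y_i\preceq\log(6d/\delta)I$.

Initialization adds at most $N_0$ to each count and only enlarges $X^\top X$. Hence $p\operatorname{diag}(N_k)\preceq2X^\top X+2b_DI$ before every block, and so
$$p\operatorname{diag}(\lambda+N_k)\preceq2X^\top X+2(\lambda+b_D)I\preceq(p/\eta)\,G_k .$$
Thus $\eta(\lambda+N_k(j))v(j)^2\le\|v\|_{G_k}^2$. Finally, $N_k(j)+1\le\max\{1,\lambda^{-1}\}(\lambda+N_k(j))$. $\square$

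### A.4 Noise and the weights: proof of Lemma 3

**Noise.** We use the Gaussian mixture argument, as in Abbasi-Yadkori et al. (2011). Assume $\sigma>0$; if $\sigma=0$, the noise terms below vanish. As trajectories are appended to the data, Assumption 1 makes $\exp(\xi^\top X^\top\varepsilon/\sigma-\|X\xi\|_2^2/2)$ a supermartingale for each $\xi$. Its average over $\xi\sim\mathcal N(0,I/\lambda)$ is the supermartingale
$$\det(G/\lambda)^{-1/2}\exp\big(\|X^\top\varepsilon\|_{G^{-1}}^2/(2\sigma^2)\big).$$
By Ville, this stays below $6/\delta$ with probability at least $1-\delta/6$. Also $\operatorname{tr}X^\top X\le H\bar T$, so AM–GM gives $\det(G/\lambda)\le(1+H\bar T/(\lambda d))^d$. Because $\widetilde r-r^\star=G^{-1}(X^\top\varepsilon-\lambda r^\star)$, every update satisfies
$$\|\widetilde r-r^\star\|_G\le\|X^\top\varepsilon\|_{G^{-1}}+r_{\max}\sqrt{\lambda d}\le\alpha_N. \tag{8}$$

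There are at most $\bar T$ noise coordinates. Each exceeds $\sigma\sqrt{2\log(12\bar T/\delta)}$ in absolute value with conditional probability at most $\delta/(6\bar T)$. So, outside a further event of probability at most $\delta/6$, every update and past trajectory $g$ satisfy
$$\|y_g-X_g\widetilde r\|_2\le\|\varepsilon_g\|_2+\|\widetilde r-r^\star\|_G\le R_N, \tag{9}$$
where we used $X_g^\top X_g\preceq G$.

**Individual models.** Work on the event where (8), (9) and Lemma 2 hold, which has probability at least $1-\delta/2$. Fix $k,j$, and write $u=u_k(j)$ and $q=C_Nu$. For a fitted model, (1) and the definition of $Q$ give
$$\gamma_m:=v_m(j)=\|Xv_m\|_2^2+\lambda_m\|\theta_m\|_2^2\ge\|v_m\|_G^2/Q .$$
Lemma 2 applied to $v_m$ yields $\gamma_m^2\le\kappa^2u^2Q\gamma_m$, so $R_N\sqrt{\gamma_m}\le q$. It follows that
$$\|z_m\|_2\le R_N\|Xv_m\|_2\le q,\qquad\widehat b_0\le r_{\max}\sqrt{\lambda d\,\gamma_0}\le q,\qquad|\widehat r_0-r^\star(j)|\le\kappa u\,\alpha_N\le q .$$
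The first bound uses (9), Cauchy–Schwarz within each trajectory, and the fact that centering cannot increase the norm. The second uses $\lambda\|v_0\|_2^2\le\gamma_0$, and the third uses (8) with Lemma 2. Fixed tables have $\|z_m\|_2=0\le q$ as well.

**The mixture.** Since $\beta_B\ge-1$, definition (2) gives
$$|\widehat r_m-\widehat r_0|\le\widehat b_m+\widehat b_0+\|z_m-z_0\|_2\le\widehat b_m+3q .$$
Every model therefore satisfies $|\widehat r_m-r^\star(j)|\le\widehat b_m+4q$. Average with the weights $\widehat w$, and note from (3) that $\sum_m\widehat w_m\widehat b_m\le b_r(j)$. This proves the bound on $\widehat r_{\rm mix}$. Evaluating (3) at $w=e_0$ gives $b_r(j)^2\le2q^2$. $\square$

### A.5 Completion of the regret proof

**Transition error.** We use the usual $\ell_1$ bound (Weissman et al., 2003). Generate the successors of each pair in advance as an i.i.d. sequence. Apply Hoeffding with $x=c_{P,N}/\sqrt{n+1}$ to each pair, each sample size $1\le n\le\bar T$, and each function from states to $\{\pm1\}$. Except with probability at most $d\bar T2^Se^{-4S\ell_N}\le\delta/6$,
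$$\|\widehat P_k(\cdot\mid j)-P(\cdot\mid j)\|_1\le c_{P,N}u_k(j)\quad\text{for all }k,j. \tag{10}$$
Unvisited pairs are covered because $c_{P,N}\ge2$. From now on assume (10) and the conclusions of Lemmas 1 and 3. Their total failure probability is at most $5\delta/6$.

**Value error.** Fix $k$ and $\pi\in\Pi_{\rm stat}$. Let $V_t$ be the true value of $\pi$ over steps $t,\dots,H_k$, with $V_{H_k+1}=0$. Sum the identity $r^\star(j_t)=V_t(s_t)-PV_{t+1}(j_t)$ along a run of $\pi$ under $\widehat P_k$ and take expectations. This gives the simulation identity (cf. Kearns & Singh, 2002)
$$J_{H_k}(\pi;r^\star,\widehat P_k)-J_k(\pi)=\mathbb E_{\pi,\widehat P_k}\sum_{t=1}^{H_k}(\widehat P_k-P)V_{t+1}(j_t).$$
By (10), the right side has absolute value at most $Hr_{\max}c_{P,N}U_k(\pi)\le(\beta_P-4C_N)U_k(\pi)$. Lemma 3 gives
$$(\beta_P-4C_N)u_k\le r_{{\rm plan},k}-r^\star\le(\beta_P+7C_N)u_k .$$
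Take expected sums of these bounds under $\widehat P_k$ and add the simulation identity. Since $3C_N\le\beta_P$,
$$0\le\widehat J_k(\pi)-J_k(\pi)\le3\beta_PU_k(\pi). \tag{11}$$

**Regret.** Apply the left side of (11) to the best policy, then Assumption 3, then the right side of (11) to $\pi_k$:
$$\max_{\pi\in\Pi_{\rm stat}}J_k(\pi)-J_k(\pi_k)\le3\beta_PU_k(\pi_k)+c_{\rm opt}H_k/\sqrt{t_k}.$$
Sum over $k$. Lemma 1 and $\sum_kH_k/\sqrt{t_k}\le\int_0^Nx^{-1/2}\,dx=2\sqrt N$ give (4). $\square$

### A.6 Relation to the earlier proof

No lemma of Anonymous (2026) is assumed above. The table records what became of each step.

| Step in Anonymous (2026) | Here |
|---|---|
| Entrywise Bernstein bounds and two transition estimates (C.10) | Only the Hoeffding bound (10) |
| Optimism induction, bound on the value gap, and $(1+1/H)$ recursion (C.11) | One identity gives both sides of (11) |
| Two predictable-cost estimates and two count sums (C.12) | One exponential moment, one count sum, and the multinomial bound (5) |
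| Holding inequality through a split kernel, auxiliary coins and a test variable (C.5) | The Doob martingale of the segment sum |
| Matrix concentration, noise, leverage, covariance and weights (C.5–C.9) | The same ideas, condensed in A.3 and A.4 |
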